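\documentclass[10pt]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{result}{Main Result}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}[section]
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\begin{frontmatter}

\title{Intrinsic Dynamics: The Only Expansive Network Dynamics Resilient to All Constant Time-Delays Are a Single Equilibrium and the Full Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An intrinsically stable network stays stable whatever bounded time-delays it experiences. Reber and Webb asked whether any other type of dynamics is resilient in this way. We study this question in their model, where every interaction, including a self-interaction, can be delayed, and we compare the complete orbits in a compact set up to conjugacy. If these orbits form an expansive system that constant delays leave unchanged, then the system is a single equilibrium or a full shift. For every other expansive system, each increase of a uniform delay creates dynamics that cannot be embedded in the less delayed network. The last step of the proof uses the recently proved little shift equivalence conjecture, and without it the conclusion holds for all high iterates. Every full shift occurs, so there is such a thing as intrinsic chaos. It can be certified by one spectral radius, and it then survives all bounded time-varying delays that neither lose nor repeat a value. Among expansive systems only the single equilibrium survives all periodic delays. Finally, for $C^1$ networks with scalar elements that keep their dynamics and are uniformly hyperbolic under all periodic lossless delays, we prove that the linearized form of our certificate is necessary.
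\end{abstract}
\end{frontmatter}

\section{Introduction}

Networks perform their functions through their dynamics. A controller settles to an equilibrium, a memory holds one of several states, a biological clock oscillates, and a neural circuit may be chaotic. In each case the elements of the network communicate with time-delays, which are rarely known and are often left out of the model. It is therefore important to know which behaviors can be predicted from a model that ignores them.

For convergence to an equilibrium there is a well-developed answer, which goes back to Chazan and Miranker \cite{CM} for linear iterations. Bunimovich and Webb \cite{BW} showed that \emph{intrinsic stability}, a spectral condition on a network's Lipschitz constants, is preserved by constant delays. Reber and Webb \cite{RW} extended this to bounded time-varying delays, and Leishman and Webb \cite{LW} treat differential equations. For linear delay equations, Yanchuk, Wolfrum, Pereira and Turaev \cite{YWPT} characterize stability and hyperbolicity under all constant delays. Reber and Webb close their paper by asking whether there are other types of \emph{intrinsic dynamics}, that is, behaviors besides stability that withstand changes of structure such as those made by delays.

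The goal of this paper is to classify these behaviors for time-delays in the model of \cite{RW}, where any interaction can be delayed. We assume that the dynamics is expansive, which covers hyperbolic sets, finite collections of equilibria and cycles, and all finite-state networks. We show that intrinsic dynamics must then be a full shift on $q$ symbols, where $q$ is the number of equilibria (Main Result \ref{classification}). The case $q=1$ is a single equilibrium, and the cases $q\ge2$ are horseshoes. Nothing in between is possible, such as a finite multistable set, a cycle, or a chaotic set like the golden mean shift. For trapping regions in Euclidean space no expansivity is needed, and only $q=1$ occurs (Theorem \ref{attractors}). In general the assumption cannot be dropped (Example \ref{exotic}).

The new cases do occur. If a network becomes intrinsically stable once some of its equations are solved for one of their inputs, then its dynamics is a full shift under all constant delays and all bounded \emph{lossless} time-varying delays (Main Result \ref{test}). Conversely, consider a $C^1$ network with scalar elements that keeps its dynamics and is uniformly hyperbolic under periodic lossless delays. We show that one fixed choice of inputs turns its linearization along every orbit into a uniformly contracting network (Main Result \ref{converse}). In this class intrinsic stability is thus the only mechanism behind intrinsic dynamics, even when the dynamics is chaotic.

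Several ingredients come from earlier work. It is well known that a uniform delay interleaves independent orbits. Abram, Lagarias and Slonim \cite[Theorem 2.13]{ALS} show that a closed set of sequences that is literally an interleaving for infinitely many orders is a product of alphabets. We assume only one embedding, in arbitrary coordinates, and have to derive even the fact that the system is symbolic and of finite type. The last step, from a spectrum to a conjugacy, is the little shift equivalence conjecture, proved in the recent preprint \cite{LSEC}. Main Result \ref{test} adapts the anti-integrable method of Aubry and Abramovici \cite{AA} (see also \cite{LiM}). Main Result \ref{converse} uses a theorem of Camion and Hoffman \cite{CH} and an index similar to Kitaev's flow of a banded matrix \cite{Kit}.

Section \ref{sec:2} defines intrinsic dynamics, and Section \ref{sec:3} classifies it for constant delays. Section \ref{sec:4} treats time-varying delays and gives the spectral test, whose converse is in Section \ref{sec:5}. Section \ref{sec:6} explains how to apply the results, and Section \ref{sec:7} lists what remains open. The proofs are in the Appendix.

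\section{Dynamical Networks}\label{sec:2}

As in \cite{RW}, a \emph{dynamical network} is a continuous map $F=(F_1,\dots,F_n)$ of a product $X=X_1\times\dots\times X_n$ of complete metric spaces $(X_i,d_i)$, with the metric $d_{max}=\max_i d_i$. A \emph{Lipschitz matrix} of $F$ is a nonnegative matrix $A=[a_{ij}]$ with $d_i(F_i(\x),F_i(\y))\le\sum_j a_{ij}d_j(x_j,y_j)$ for all $\x,\y$. The network is \emph{intrinsically stable} if it has a Lipschitz matrix with spectral radius $\rho(A)<1$.

To discuss other behaviors we record all orbits that remain in a fixed compact set $K\subset X$.

\begin{definition}\textbf{\emph{(Complete Orbits of a Delayed Network)}}
A \emph{delay sequence} $D$ is a bounded sequence of matrices $[d_{ij}(k)]$, $k\in\Z$, of nonnegative integers. We let $\Lambda_D$ be the set of sequences $\x=(\x^k)_{k\in\Z}$ in $K$ that satisfy
\begin{equation}\label{orbit}
x_i^{k+1}=F_i\big(x_1^{k-d_{i1}(k)},\dots,x_n^{k-d_{in}(k)}\big)\quad\text{for all }i\text{ and }k.
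\end{equation}
For the \emph{uniform delay} $d_{ij}(k)\equiv L$ we write $\Lambda_L$, so that $\Lambda_0$ describes the undelayed network.
\end{definition}

Each $\Lambda_D$ is compact in the product topology, and we assume throughout that $\Lambda_0\neq\emptyset$. If $D$ is $N$-periodic, then $\sigma^N$ is a homeomorphism of $\Lambda_D$, where $(\sigma\x)^k=\x^{k+1}$. One system \emph{embeds} in another if there is a continuous injection that intertwines their maps. They are \emph{conjugate} if there is such an injection that is onto.

\begin{definition}\textbf{\emph{(Intrinsic Dynamics)}}
A delay sequence $D$ \emph{preserves the dynamics} of $F$ on $K$ if, for some $N\ge1$, it is $N$-periodic and $(\Lambda_D,\sigma^N)$ is conjugate to $(\Lambda_0,\sigma^N)$. The dynamics is \emph{intrinsic} if every constant delay sequence preserves it.
\end{definition}

This asks very little. The conjugacy and the iterate $N$ may both depend on the delays, although the two networks are compared on the same clock. If $F$ is intrinsically stable and $K$ contains its equilibrium, then every $\Lambda_D$ is a single point, so the dynamics is intrinsic.

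\begin{definition}\textbf{\emph{(Expansive Dynamics)}}
The set $\Lambda_0$ is \emph{expansive} if there is a $\delta>0$ such that any $\x,\y\in\Lambda_0$ with $d_{max}(\x^k,\y^k)\le\delta$ for all $k$ are equal.
\end{definition}

\section{Constant Time-Delays}\label{sec:3}

The \emph{full shift} on $q$ symbols is the map $\sigma$ on $\{1,\dots,q\}^\Z$. For $q=1$ it is a single point, and for $q\geq2$ it is the dynamics of a horseshoe with $q$ branches.

\begin{result}\textbf{\emph{(Classification of Intrinsic Dynamics)}}\label{classification}
Suppose $\Lambda_0$ is expansive. Then the following are equivalent.
\begin{enumerate}
\item[(a)] The set $K$ contains a finite number $q\ge1$ of equilibria, and $(\Lambda_0,\sigma)$ is conjugate to the full shift on $q$ symbols.
\item[(b)] $(\Lambda_L,\sigma)$ is conjugate to $(\Lambda_0,\sigma)$ for every $L\ge0$.
\item[(c)] For some $L>L'\ge0$ and some $N\ge1$, the system $(\Lambda_L,\sigma^N)$ embeds in $(\Lambda_{L'},\sigma^N)$.
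\end{enumerate}
In particular, expansive intrinsic dynamics is a single equilibrium or a full shift on at least two symbols.
\end{result}

Only the final step of the proof that (c) implies (a) uses \cite{LSEC}. Without it we obtain that $(\Lambda_0,\sigma^N)$ is conjugate to the full shift on $q^N$ symbols for all large $N$. This weaker form is all that the later proofs need.

The result is a dichotomy for expansive networks. Either no uniform delay changes the dynamics, or every increase of the delay creates dynamics that no less delayed version contains. For attractors the first alternative reduces to stability.

\begin{theorem}\textbf{\emph{(Intrinsic Attractors)}}\label{attractors}
Suppose $X$ is a Euclidean space, $K$ has finitely many connected components, and $F(K)\subset K$. If condition (c) holds, and in particular if the dynamics is intrinsic, then a single equilibrium attracts all of $K$.
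\end{theorem}

\begin{example}\emph{(The Logistic Map)}
Let $F(x)=\mu x(1-x)$ and $K=[0,1]$. With one element every constant delay is uniform. For $1<\mu\le4$ the interval $K$ is invariant and contains two equilibria, so the dynamics on $K$ is not intrinsic. For $\mu>4$ the set $\Lambda_0$ is the familiar full shift on two symbols, so it is intrinsic.
\end{example}

\begin{example}\emph{(Expansivity Is Needed)}\label{exotic}
Let $X=K$ be the inverse limit of the rings $\mathbb{F}_2[t]/(t^{j!}-1)$, and let $F(p)=tp$. This is an isometry of a Cantor set, so it is not a full shift. For $m=L+1$, the system $(\Lambda_L,\sigma)$ is conjugate to the map
\[
(p_0,\dots,p_{m-1})\mapsto(tp_{m-1},p_0,\dots,p_{m-2})
\]
of $X^m$. The substitution $(p_\ell)\mapsto\sum_\ell t^\ell p_\ell(t^m)$ identifies $(\mathbb{F}_2[t]/(t^{j!}-1))^m$ with $\mathbb{F}_2[t]/(t^{m\,j!}-1)$ and turns this map into multiplication by $t$. The inverse limit of the latter rings is again $X$. Hence this one-element network has intrinsic dynamics.
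\end{example}

\section{Time-Varying Time-Delays}\label{sec:4}

Condition (a) does not by itself protect a network with several elements against nonuniform delays, since these can destabilize a stable network \cite{RW}. We now give a sufficient condition, which also covers many time-varying delays.

\begin{definition}\textbf{\emph{(Lossless Delays)}}
A delay sequence is \emph{lossless on the link} $(i,j)$ if $k\mapsto k-d_{ij}(k)$ is a bijection of $\Z$. It is \emph{lossless} if this holds for every link.
\end{definition}

On a lossless link each value is read exactly once, though possibly out of order. Constant delays are lossless.

\begin{definition}\textbf{\emph{(Pivoted Lipschitz Matrix)}}\label{pivot}
A \emph{pivot} is a set $P\subset\{1,\dots,n\}$ together with a permutation $\pi$ of $P$. Let $K=K_1\times\dots\times K_n$ and suppose the following.
\begin{enumerate}
\item[(i)] For $i\notin P$ we have $F_i(K)\subset K_i$, and $F_i$ has Lipschitz constant $a_{ij}$ in $x_j$ on $K$.
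\item[(ii)] For $i\in P$ there are $q_i\ge1$ \emph{branches}
\[
G_{i,s}:K_i\times\prod_{j\ne\pi(i)}K_j\to K_{\pi(i)},\qquad 1\le s\le q_i .
\]
At each argument $(y,(x_j)_{j\neq\pi(i)})$ their values are distinct and are exactly the solutions $x_{\pi(i)}\in K_{\pi(i)}$ of $F_i(\x)=y$. Each branch has Lipschitz constant $\alpha_i$ in $y$ and $\alpha_{ij}$ in $x_j$.
\end{enumerate}
Set $\alpha_{i\pi(i)}=0$. The \emph{pivoted Lipschitz matrix} $B=[b_{ij}]$ is given by
\[
b_{ij}=a_{ij}\quad(i\notin P),\qquad b_{\pi(i)j}=\alpha_{ij}+\alpha_i1_{j=i}\quad(i\in P).
\]
\end{definition}

For $\x\in\Lambda_D$, each equation \eqref{orbit} with $i\in P$ singles out one branch $s_i^k$. We call the sequence of these choices the \emph{itinerary} of $\x$. It lies in $Q^\Z$, where $Q=\prod_{i\in P}\{1,\dots,q_i\}$.

\begin{result}\textbf{\emph{(Intrinsic Chaos)}}\label{test}
Suppose $F$ has a pivoted Lipschitz matrix on $K$ with $\rho(B)<1$. Let $D$ be any delay sequence that is lossless on the links $(i,\pi(i))$, $i\in P$. Then the itinerary map $\Lambda_D\to Q^\Z$ is a homeomorphism, and it commutes with $\sigma^N$ whenever $D$ is $N$-periodic. In particular the dynamics is intrinsic and is the full shift on $\prod_{i\in P}q_i$ symbols.
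\end{result}

For $P=\emptyset$ the hypothesis is intrinsic stability on $K$. A map of $\R$ that sends $q$ disjoint closed proper subintervals of $[0,1]$ affinely onto $[0,1]$, and the rest of $[0,1]$ outside it, passes the test with $q$ branches. Hence every full shift occurs.

\begin{example}\emph{(A Cohen-Grossberg Network)}\label{cgn}
Let $\phi$ be the odd $C^1$ activation function equal to $x$ on $[0,\frac78]$, to $x-2(x-\frac78)^2$ on $[\frac78,\frac98]$, and to $1$ on $[\frac98,\infty)$. Consider
\[
F_i(\x)=4x_i-8\phi(x_i)+\sum_{j\ne i}W_{ij}\phi(x_j)+c_i,\qquad |c_i|+\sum_{j\ne i}|W_{ij}|\le\tfrac12,
\]
on $K=[-3,3]^n$. For $|z|\le\frac72$ the equation $4x-8\phi(x)=z$ has exactly the three solutions $-z/4$ and $z/4\pm2$, all in $[-3,3]$. Take $P=\{1,\dots,n\}$ and $\pi(i)=i$. Then $\alpha_i=\frac14$ and $\alpha_{ij}=|W_{ij}|/4$, so $\rho(B)\le\frac38$. Every Lipschitz matrix of $F$ has spectral radius at least $4$. Nevertheless $\Lambda_D$ is coded by all sequences in $3^n$ symbols whenever the self-delays are lossless, whatever the bounded delays between different neurons.
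\end{example}

Some restriction on the delays is unavoidable, since delays that discard values can lower the rate at which a network produces distinct orbits.

\begin{corollary}\textbf{\emph{(Arbitrary Periodic Delays)}}\label{lossy}
If $\Lambda_0$ is expansive and every periodic delay sequence preserves the dynamics, then $\Lambda_0$ is a single equilibrium.
\end{corollary}

\section{Necessity of Pivoting for Hyperbolic Networks}\label{sec:5}

In this section $X_i=\R$ and $F$ is $C^1$. For $\x\in\Lambda_D$ let $a_{ij}^k$ be $\partial F_i/\partial x_j$ evaluated at the argument in \eqref{orbit}. The linearization of \eqref{orbit} is the operator $M=M_{D,\x}$ on bounded sequences, with the supremum norm, given by
\[
(Mv)_i^{k+1}=v_i^{k+1}-\sum_{j=1}^na_{ij}^k\,v_j^{k-d_{ij}(k)}.
\]
Each row of $M$ has one \emph{unit entry} and $n$ \emph{link entries} $-a^k_{ij}$, some of which may be zero. Invertibility of $M$ is the usual operator form of hyperbolicity.

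\begin{definition}\textbf{\emph{(Delay-Independent Hyperbolicity)}}
The network is \emph{hyperbolic independently of lossless delays} if there is a constant $C$ such that $M_{D,\x}$ is invertible, with $\|M_{D,\x}^{-1}\|\le C$, for every periodic lossless $D$ and every $\x\in\Lambda_D$.
\end{definition}

A pivot selects one entry in each row $(i,k+1)$, namely the unit entry if $i\notin P$ and the entry $-a^k_{i\pi(i)}$ if $i\in P$. If $D$ is lossless, this also selects one entry in each column. Let $M_\pi$ consist of the selected entries. When these are bounded away from zero, put
\[
B_{D,\x}=|M_\pi|^{-1}\,|M-M_\pi|,
\]
with absolute values taken entrywise. This is the pivoted Lipschitz matrix of the linearization along $\x$.

\begin{result}\textbf{\emph{(Intrinsic Dynamics Comes from Intrinsic Stability)}}\label{converse}
Let $F:\R^n\to\R^n$ be $C^1$, and suppose every periodic lossless delay sequence preserves its dynamics on $K$. Then $F$ is hyperbolic independently of lossless delays if and only if there are a single pivot and constants $\gamma>0$, $C_1$ and $\lambda\in(0,1)$ with the following property. For every periodic lossless $D$ and every $\x\in\Lambda_D$, the selected entries have modulus at least $\gamma$ and
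\[
\|B_{D,\x}^{\,j}\|\le C_1\lambda^j\quad\text{for all }j\ge0.
\]
\end{result}

The pivot is not assumed to exist, and it depends neither on the orbit, the time, nor the delays. In particular the Jacobian at every equilibrium in $K$ becomes intrinsically stable after the same pivot. Example \ref{cgn} satisfies both sides of this equivalence, with $\gamma=4$ and $\|B_{D,\x}\|\le\frac38$.

\section{Analytical and Computational Considerations}\label{sec:6}

These results suggest the following procedure, which involves only the undelayed network.

\emph{Step 1:} Count periodic orbits. If $\Lambda_0$ is expansive and intrinsic with $q$ equilibria, it has exactly $q^p$ points of period dividing $p$. One wrong count shows that every positive uniform delay changes the dynamics. For instance the golden mean shift has counts $1$ and $3$ for $p=1,2$.

\emph{Step 2:} Find the pivot. For a hyperbolic network as in Main Result \ref{converse}, it is the unique pivot that maximizes $\prod_{i\in P}|\partial F_i/\partial x_{\pi(i)}|$ at any one equilibrium (see Step 4 of Appendix C). This is a linear assignment problem.

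\emph{Step 3:} Check the conditions of Definition \ref{pivot} and compute $\rho(B)$. If $\rho(B)<1$, then Main Result \ref{test} applies. The matrix $B$ is $n\times n$ however long the delays are.

\section{Conclusion}\label{sec:7}

For expansive networks in which every interaction can be delayed, intrinsic dynamics means a single equilibrium or a full shift. Both can be certified by a spectral radius, and only the first survives all periodic delays.

The classification uses the freedom to delay all links, and it fails when some links are protected. For the Boolean network $F(x_1,x_2)=(\min(x_1,x_2),x_1)$, with delays only on the link from $x_2$ to $x_1$, the complete orbits are always just the two equilibria. We do not know the classification when a prescribed set of links is protected. We also do not know whether a smooth network can have non-expansive intrinsic dynamics like that of Example \ref{exotic}.

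\section{Appendix}

\subsection{Appendix A}

Here we prove Main Result \ref{classification}, Theorem \ref{attractors} and Corollary \ref{lossy}. We write $h$ for topological entropy and SFT for shift of finite type. We use basic dimension theory \cite{Eng} and the following known results.

\begin{enumerate}
\item[(F1)] A compact metric space that admits an expansive homeomorphism is finite-dimensional \cite{Mane}.
\item[(F2)] A product of $m$ one-dimensional compact metric spaces has dimension $m$ \cite{Hur}.
\item[(F3)] An expansive homeomorphism of a zero-dimensional compact metric space is conjugate to a subshift. Every SFT is conjugate to the edge shift of a nonnegative integer matrix $T$, which has $\tr T^p$ points of period dividing $p$. A proper subshift of an irreducible SFT has strictly smaller entropy \cite{LM}.
\item[(F4)] If a primitive nonnegative integer matrix has exactly one nonzero eigenvalue $q$, counted with multiplicity, then its edge shift is conjugate to the full shift on $q$ symbols \cite{LSEC}.
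\end{enumerate}

Write $\Lambda=\Lambda_0$. Under the uniform delay $L=m-1$, equation \eqref{orbit} reads $\x^{k+m}=F(\x^k)$. The $m$ subsequences $(\x^{\ell+jm})_{j\in\Z}$ are therefore arbitrary elements of $\Lambda$, and
\begin{equation}\label{interleave}
(\Lambda_{m-1},\sigma^m)\ \text{ is conjugate to }\ (\Lambda^m,\sigma),
\end{equation}
where maps act coordinatewise on Cartesian powers.

Suppose (c) holds, and put $a=L'+1<b=L+1$. We may replace $N$ by a multiple $abr$. With $U=\sigma^r$, equation \eqref{interleave} gives a continuous injection
\begin{equation}\label{Phi}
\Phi:\Lambda^b\to\Lambda^a,\qquad \Phi\circ U^a=U^b\circ\Phi .
\end{equation}
This relation persists if $U$ is replaced by one of its powers.

\begin{lemma}\textbf{\emph{(Dimension)}}\label{dim}
If $\Lambda$ is finite-dimensional and \eqref{Phi} holds, then $\dim\Lambda=0$.
\end{lemma}

\begin{proof}
By induction, $\Lambda^{a+j(b-a)}$ embeds topologically in the finite-dimensional space $\Lambda^a$ for every $j$. If $\dim\Lambda\ge1$, then $\Lambda$ has a closed one-dimensional subset, and (F2) gives $\dim\Lambda^m\ge m$ for all $m$. This is a contradiction.
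\end{proof}

If $\Lambda$ is expansive, then by (F1), Lemma \ref{dim} and (F3) we may identify $(\Lambda,U)$ with a subshift $Y$. The next lemma replaces $Y$ by an SFT with the same property.

\begin{lemma}\textbf{\emph{(Passage to Finite Type)}}\label{sft}
There is an SFT $Z\supset Y$ with $h(Z)=h(Y)$ such that $\Phi$ extends to a continuous injection $Z^b\to Z^a$ with $\Phi\circ U^a=U^b\circ\Phi$.
\end{lemma}

\begin{proof}
Let $Y_m$ be the SFT of all sequences whose words of length $m$ occur in $Y$. Then $h(Y_m)$ decreases to $h(Y)$.

Cut each point of $Y^b$ into consecutive \emph{input blocks} of $a$ time steps, and each point of $Y^a$ into \emph{output blocks} of $b$ time steps. Both $\Phi$ and its inverse on $\Phi(Y^b)$ are uniformly continuous and commute with the shift by one block. So there is a $c$ such that output block $t$ is a fixed function of input blocks $t-c,\dots,t+c$, and input block $t$ is a fixed function of output blocks $t-c,\dots,t+c$.

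Put $\ell=\lfloor m/a\rfloor$. Since $a<b$, for all large $m$ we have
\[
\ell-2c\ \ge\ \max\{2c+1,\ m/b+2\}.
\]
Let $y\in Y_m^b$. On any $\ell$ consecutive input blocks, $y$ agrees with a point of $Y^b$. The first local rule therefore defines $\Phi(y)$, and on any $\ell-2c$ consecutive output blocks $\Phi(y)$ agrees with the image of such a point. A window of $m+1$ time steps meets at most $m/b+2$ output blocks, so $\Phi(y)\in Y_{m+1}^a$. Since $\ell-2c\ge2c+1$, the second local rule recovers $y$ from $\Phi(y)$.

Thus $(Y_m^b,U^a)$ embeds in $(Y_{m+1}^a,U^b)$, which gives $ab\,h(Y_m)\le ab\,h(Y_{m+1})$. It follows that $h(Y_m)$ is eventually constant, and so equal to $h(Y)$. Take $Z=Y_m$ with $m$ large.
\end{proof}

\begin{lemma}\textbf{\emph{(Irreducibility)}}\label{irreducible}
After $U$ is replaced by a power, $Z$ is mixing, $Y=Z$, and $\Phi$ is onto.
\end{lemma}

\begin{proof}
Present $Z$ as an edge shift, and pass to a power whose irreducible components $Z_1,\dots,Z_s$ are all mixing. Order them so that their entropies satisfy $h_1\ge\dots\ge h_s$.

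The components of $(Z^b,U^a)$ are the mixing SFTs $Z_{i_1}\times\dots\times Z_{i_b}$, with entropies $a(h_{i_1}+\dots+h_{i_b})$. Those of $(Z^a,U^b)$ are the products $Z_{j_1}\times\dots\times Z_{j_a}$, with entropies $b(h_{j_1}+\dots+h_{j_a})$. The image of a component is transitive, so it lies in a single component.

On both sides the largest entropy is $abh_1$. By (F3), each component of this entropy is mapped \emph{onto} a component of this entropy. If $\nu$ of the $h_i$ equal $h_1$, injectivity gives $\nu^b\le\nu^a$. Hence $\nu=1$ and $\Phi(Z_1^b)=Z_1^a$.

Suppose $s\ge2$, and let $g=h_1-h_2>0$. The component $Z_1^{b-1}\times Z_2$ has entropy $abh_1-ag$. By injectivity its image lies in a component other than $Z_1^a$, and any such component has entropy at most $abh_1-bg$. This is impossible because $a<b$.

So $s=1$. A bi-infinite path then begins and ends in the only component and cannot leave it, so $Z=Z_1$. Since $h(Y)=h(Z)$, (F3) gives $Y=Z$.
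\end{proof}

We now give the proof of Main Result \ref{classification}.

\begin{proof}
Suppose (a) holds, with conjugacy $\psi$, and let $m=L+1$. To $\x\in\Lambda_L$ assign the sequence whose $k$th symbol is the zeroth symbol of $\psi((\x^{k+jm})_{j\in\Z})$. This map is continuous and commutes with $\sigma$. It interleaves $m$ arbitrary symbol sequences, so it is a bijection onto the full shift. This proves (b), and (b) clearly implies (c).

Suppose (c) holds. Then $(\Lambda,\sigma)$ is a subshift, and by Lemma \ref{irreducible} some power $\sigma^r$ is a mixing SFT. If that power is defined by words of length $\ell$, then $(\Lambda,\sigma)$ is defined by words of length $r\ell$. So $(\Lambda,\sigma)$ is itself a mixing SFT, presented by a primitive matrix $T$. As $\Phi$ is now a conjugacy, counting periodic points gives
\[
(\tr T^{arj})^b=(\tr T^{brj})^a\quad\text{for all }j\ge1.
\]
Let $T$ have $\mu\ge1$ nonzero eigenvalues, counted with multiplicity. The left side is the $j$th power sum of a list of $\mu^b$ nonzero numbers, and the right side is that of a list of $\mu^a$ nonzero numbers. Power sums determine such a list up to order, so $\mu=1$. The one nonzero eigenvalue is $q=\tr T$, the number of equilibria in $K$.

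For large $N$ the matrix $T^N$ has rank one. Hence $T^N=uv^{\top}$ for nonnegative integer vectors with $v^{\top}u=q^N$. By Williams' theorem \cite[Theorem 7.2.7]{LM}, $(\Lambda,\sigma^N)$ is conjugate to the full shift on $q^N$ symbols. Finally, (F4) gives (a).
\end{proof}

A proof of Theorem \ref{attractors} is the following.

\begin{proof}
The set $\Lambda$ is the inverse limit of $F:K\to K$, so $\dim\Lambda\le\dim K<\infty$. By Lemma \ref{dim}, $\dim\Lambda=0$.

The map $F$ induces a map on the finite set of components of $K$, and this induced map has finitely many complete orbits. The points of $\Lambda$ that follow one of them form an inverse limit of continua, which is connected and hence is one point. So $\Lambda$ is finite, and \eqref{Phi} gives $|\Lambda|^b\le|\Lambda|^a$. Thus $\Lambda$ is a single equilibrium $\x^*$. The nested compact sets $F^k(K)$ then have intersection $\{\x^*\}$, and so they shrink to $\x^*$.
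\end{proof}

Next we prove Corollary \ref{lossy}.

\begin{proof}
By the proof of Main Result \ref{classification}, $\Lambda$ is a mixing SFT with $q^p$ points of period dividing $p$. Let all $d_{ij}(k)$ equal $0$ for even $k$ and $1$ for odd $k$. Then \eqref{orbit} says that $\x^{2j+1}=\x^{2j+2}=F(\x^{2j})$, so $(\Lambda_D,\sigma^2)$ is conjugate to $(\Lambda,\sigma)$. Hence $\sigma^{2N}$ has $q^N$ fixed points in $\Lambda_D$ and $q^{2N}$ in $\Lambda$. These numbers agree for some $N\geq1$, so $q=1$. Then $\Lambda$ is a mixing SFT of entropy zero, which is a single point.
\end{proof}

\subsection{Appendix B}

Here we prove Main Result \ref{test}.

\begin{proof}
Choose $\lambda\in(\rho(B),1)$ and a positive vector $u$ with $Bu\le\lambda u$ entrywise. Give $K^\Z$ the complete metric $\sup_{i,k}d_i(x_i^k,y_i^k)/u_i$, and let $\Delta$ be its diameter. For $s\in Q^\Z$ define $T_s:K^\Z\to K^\Z$ by
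\begin{align*}
(T_s\x)_i^{k+1}&=F_i\big((x_j^{k-d_{ij}(k)})_j\big)&&(i\notin P),\\
(T_s\x)_{\pi(i)}^{k-d_{i\pi(i)}(k)}&=G_{i,s_i^k}\big(x_i^{k+1},(x_j^{k-d_{ij}(k)})_{j\ne\pi(i)}\big)&&(i\in P).
\end{align*}
Since $\pi$ permutes $P$ and the links $(i,\pi(i))$ are lossless, every coordinate of $T_s\x$ is defined exactly once. The inequality $Bu\le\lambda u$ makes $T_s$ a contraction with constant $\lambda$. Its fixed points are exactly the elements of $\Lambda_D$ with itinerary $s$, so the itinerary map is a bijection.

Let $L$ bound the delays. The coordinates of $T_s\x$ at time $t$ depend only on $s$ and $\x$ at times within $L+1$ of $t$. Suppose the itineraries of $\x,\y\in\Lambda_D$ agree at all times within $j(L+1)$ of $t$. Induction on $j$ then gives $d_i(x_i^t,y_i^t)\le\Delta\lambda^ju_i$. The inverse of the itinerary map is therefore continuous in the product topology, and by compactness it is a homeomorphism. If $D$ is $N$-periodic, shifting an orbit by $N$ shifts its itinerary by $N$.
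\end{proof}

\subsection{Appendix C}

Here we prove Main Result \ref{converse}. A \emph{dominant matching} of a square matrix is a set of entries, one in each row and column, with the following property. After the columns are multiplied by suitable positive weights, each chosen entry exceeds in modulus the sum of the moduli of the other entries in its row. A dominant matching is unique, because the product of its moduli is strictly larger than that of any other matching.

\begin{theorem}\textbf{\emph{(Camion and Hoffman \cite{CH})}}\label{CHthm}
If every complex matrix whose entries have the same moduli as those of a given square matrix is nonsingular, then the given matrix has a dominant matching.
\end{theorem}

\begin{proof}[Proof of Main Result \ref{converse}]
If a pivot with the stated bounds exists, the Neumann series for $M=M_\pi(I+M_\pi^{-1}(M-M_\pi))$ gives $\|M^{-1}\|\le C_1/(\gamma(1-\lambda))$.

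Conversely, assume hyperbolicity with constant $C$. All delay sequences below are periodic and lossless. If $\x,\y\in\Lambda_0$ are uniformly $\delta$-close, then $v=\y-\x$ satisfies $\|M_{0,\x}v\|\le\eta(\delta)\|v\|$, where $\eta(\delta)\to0$ as $\delta\to0$ because $F$ is $C^1$. So $v=0$ for small $\delta$, and $\Lambda_0$ is expansive. By Main Result \ref{classification}, $K$ contains an equilibrium $\x^*$. Moreover each $\Lambda_D$ is conjugate to a full shift under a suitable power of $\sigma$. This power is therefore transitive and has dense periodic points.

\emph{Step 1: Periodic orbits have dominant matchings.} Let $\x\in\Lambda_D$ be periodic. Call $N$ \emph{admissible} if it is a period of both $D$ and $\x$ and divides none of the numbers $d_{ii}(k)+1$. Every large common period is admissible. Let $\overline M$ be the $nN\times nN$ matrix of $M$ acting on $N$-periodic sequences. By admissibility, the $n+1$ entries of each row of $M$ occupy distinct positions in $\overline M$.

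Let $\omega=e^{2\pi\mathrm{i}/m}$, and let $s_{ij}(k)$ be arbitrary integers that are $N$-periodic in $k$. For $0\le\ell<m$ put $\tilde\x^{mk+\ell}=\x^k$. Define $\tilde D$ by letting element $i$ compute its state at time $m(k+1)+\ell$ from the state of element $j$ at the earlier time
\[
m(k-d_{ij}(k))+\big((\ell+s_{ij}(k))\bmod m\big).
\]
Then $\tilde D$ is periodic and lossless, and $\tilde\x\in\Lambda_{\tilde D}$. For an $N$-periodic complex sequence $v$ put $\tilde v^{mk+\ell}=\omega^\ell v^k$. We have
\[
(M_{\tilde D,\tilde\x}\tilde v)_i^{m(k+1)+\ell}=\omega^\ell\Big(v_i^{k+1}-\sum_j\omega^{s_{ij}(k)}a_{ij}^kv_j^{k-d_{ij}(k)}\Big).
\]
The bound $C$ also holds for complex sequences, since the operator is real. So multiplying the link entries of $\overline M$ by arbitrary roots of unity gives a matrix whose inverse has norm at most $C$. Taking limits and multiplying rows by unimodular numbers, we obtain
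\begin{equation}\label{phases}
\|H^{-1}\|\le C\quad\text{for every complex matrix $H$ with }|H|=|\overline M|.
\end{equation}
By Theorem \ref{CHthm}, $\overline M$ has a dominant matching.

\emph{Step 2: An index that is constant on $\Lambda_D$.} Let $\x\in\Lambda_D$ be arbitrary. For an entry $e$ of $M$ with value $m_e$, row $r(e)$ and column $c(e)$, put
\[
\tau_e=m_e\,\big(M^{-1}\delta_{r(e)}\big)_{c(e)},
\]
where $\delta_r$ is a coordinate vector. Each row and column of $M$ has finitely many entries. From $MM^{-1}=M^{-1}M=I$, the numbers $\tau_e$ sum to $1$ along each row and each column.

Let $J_t(\x)$ be the sum of the $\tau_e$ over the finitely many entries whose column time is less than $t$ and whose row time is at least $t$. Then $J_{t+1}-J_t$ is the sum over link entries with column time $t$, minus the sum over link entries with row time $t$. Both sums equal $n$ minus the sum over the unit entries at time $t$. Hence $J_t=J$ does not depend on $t$, and $J(\sigma^N\x)=J(\x)$ for every period $N$ of $D$.

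The function $J$ is continuous. Indeed, if $\x_p\to\x$ in $\Lambda_D$, the sequences $M_{D,\x_p}^{-1}\delta_r$ are bounded by $C$. Each of their coordinatewise limit points solves $M_{D,\x}v=\delta_r$, and so equals $M_{D,\x}^{-1}\delta_r$. By transitivity, $J$ has a constant value $J(D)$ on $\Lambda_D$.

\emph{Step 3: All periodic orbits have the same matching.} Let $\x$ be periodic and $N$ admissible. For an entry $e$ with row time in $[0,N)$, let $w_e\ge0$ be the integer for which the column time plus $w_eN$ lies in $[0,N)$. Exactly $w_e$ translates of $e$ by multiples of $N$ contribute to $J_0$, and they all have the same $\tau_e$.

Let $M(z)$ be $\overline M$ with each entry $e$ multiplied by $z^{w_e}$. By \eqref{phases} it is invertible for $|z|=1$. Let $dz^*$ be normalized arc length on the unit circle. For a row $r$ with time in $[0,N)$, substitution shows that
\[
(M^{-1}\delta_r)^{t+jN}=\int z^{-j}\big(M(z)^{-1}\delta_r\big)^t\,dz^*\qquad(0\le t<N,\ j\in\Z).
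\]
Therefore
\[
J(D)=\sum_ew_e\tau_e=\int\tr\Big(z\frac{dM}{dz}M(z)^{-1}\Big)\,dz^*,
\]
which is the winding number of $\det M(z)$. Shrinking the entries outside the dominant matching to zero keeps $M(z)$ invertible on the circle, so it does not change this winding number. Hence
\begin{equation}\label{flux}
J(D)=\sum_{e\text{ in the dominant matching}}w_e .
\end{equation}

Fix a link entry $e$ of $\overline M$. Form $D'$ by adding $N$ to the delay of $e$ and of all its translates by multiples of $N$. Then $D'$ is periodic and lossless, $\x\in\Lambda_{D'}$, and $N$ is still admissible. The matrix $\overline M$ is unchanged, $w_e$ increases by one, and the other exponents are unchanged. By \eqref{flux}, $J(D')-J(D)$ is $1$ if $e$ lies in the dominant matching of $\x$, and $0$ otherwise.

The same computation applies to the constant orbit $\x^*$, and $J(D')-J(D)$ does not depend on the orbit used. So the dominant matchings of $\x$ and $\x^*$ contain the same link entries. They then contain the same unit entries as well.

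\emph{Step 4: This matching is a pivot.} Consider $\x^*$ with $D=0$ and $N=2$. The matrix $\overline M$ commutes with the time shift. By uniqueness its dominant matching is shift-invariant, and averaging the column weights over the shift makes them independent of time. Let $P$ be the set of elements $i$ whose rows select a link entry, and let that link be $(i,\pi(i))$. Each column is used once, so $\pi$ is a permutation of $P$. By dominance this pivot is the unique maximizer of the product in Section \ref{sec:6}.

For any lossless $D$ and admissible $N$, the same weights show that this pivot gives the dominant matching of $\x^*$. By Step 3 it gives the dominant matching of every periodic orbit.

\emph{Step 5: Uniform bounds.} Let $\x$ be periodic, write $B=B_{D,\x}$, and let all operators act on $N$-periodic sequences. Dominance gives $\rho(B)<1$. Applying \eqref{phases} to $H=|M_\pi|-|M-M_\pi|=|M_\pi|(I-B)$ gives
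\[
\Big\|\sum_{j\ge0}B^j|M_\pi|^{-1}\Big\|\le C.
\]
All terms are nonnegative, so the selected entries have modulus at least $\gamma=1/C$.

By compactness there is a bound $\beta$ on the moduli of all entries of all the operators $M_{D,\x}$. Put $C_1=\max\{2,C\beta\}$ and $\lambda=1-1/C_1$, and let $\mathbf 1$ be the sequence of ones. The vector $v=\sum_jB^j\mathbf 1=H^{-1}|M_\pi|\mathbf 1$ satisfies $\mathbf 1\le v\le C_1\mathbf 1$ and $Bv=v-\mathbf 1\le\lambda v$. Hence
\[
B^j\mathbf 1\le C_1\lambda^j\mathbf 1 .
\]

Each selected entry, and each coordinate of $B^j\mathbf 1$, depends continuously on finitely many states of the orbit. Since periodic orbits are dense, both bounds extend to every $\x\in\Lambda_D$. As $B$ is nonnegative, $\|B^j\|=\|B^j\mathbf 1\|$, which completes the proof.
\end{proof}

\end{document}
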